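\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Integrable Multipliers for Almost Every Right-Hand Side in Continuous-Time Nonlinear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without a constraint qualification, the local optimal solutions of a continuous-time nonlinear program are known to satisfy the Karush-Kuhn-Tucker conditions asymptotically. We show that, for almost every constant right-hand side, they all satisfy these conditions exactly, with multipliers in $L^1$. For $n$ variables and $p<n$ equality constraints, the data are assumed to be measurable in time and of class $C^{n-p,1}$ in the variables. When $p\ge1$ this threshold is sharp: the conclusion fails for a cost of class $C^{n-p,\alpha}$, $\alpha<1$, even with $C^\infty$ constraints. When $p=0$, class $C^1$ suffices. No integrability better than $L^1$ holds in general, and asymptotic KKT solutions that are not optimal may have nonintegrable multipliers. As an application, for almost every right-hand side, the augmented Lagrangian method with globally solved subproblems has infeasibility $O(\rho^{-1}\log^{1+\varepsilon}\rho)$ in $L^1$, where $\rho$ is the penalty parameter. This rate is optimal up to the logarithmic factor.

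\textbf{Keywords:} Continuous-time programming, Integrable multipliers, Asymptotic KKT, Genericity, Augmented Lagrangian method.
\end{abstract}

\section{Introduction}

Continuous-time programming goes back to the bottleneck problems of Bellman \cite{Bellman}. In the nonlinear version considered here, an integral is minimized over $L^\infty([0,T];\R^n)$, subject to $p$ equality and $m$ inequality constraints at almost every instant. Karush-Kuhn-Tucker (KKT) conditions with essentially bounded multipliers were obtained by do Monte and de Oliveira under full rank, Mangasarian-Fromovitz and constant rank qualifications \cite{MO19,MO20,MO21}.

Less is available without a qualification. Do Monte, Moreira and de Oliveira \cite{MMO} introduced pointwise asymptotic KKT (pw-AKKT) solutions, showed that they include all local optimal solutions, and proposed a corresponding augmented Lagrangian method. They also drew attention to the difference between the $L^\infty$ multipliers of continuous-time programming and the $L^1$ multipliers of optimal control. In \cite{MMO2}, the same authors identified AKKT-regularity as the weakest condition under which pw-AKKT solutions have bounded multipliers. For control problems with nonregular mixed constraints, the multipliers are finitely additive measures and the cost multiplier may vanish. Becerril and Cortez \cite{BC} give additional conditions that exclude these degeneracies.

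In finite dimensions, the failure of the KKT conditions is exceptional. Spingarn and Rockafellar \cite{SR} deduced from Sard's theorem that, for almost every right-hand side, the active gradients are linearly independent at all feasible points; see also Bolte et al.\ \cite{BHP}. This suggests a question about the conditions of \cite{MMO}. \emph{For a typical constant right-hand side, do the asymptotic conditions become exact, and in which space do the multipliers lie?}

The answer cannot be $L^\infty$. If we minimize $-\int_0^1x(t)\,dt$ subject to $x(t)^3-t\le b$, the multiplier is $\frac13|t+b|^{-2/3}$, and a small change in $b\in(-1,0)$ merely moves the singular instant. Thus every qualification that yields bounded multipliers can fail on an open set of right-hand sides. On the other hand, Sard's theorem applied at each instant produces a measurable multiplier, but says nothing about its size.

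Our first aim is to show that the answer is $L^1$, and to find the smoothness that this requires. For data of class $C^{n-p,1}$ and almost every right-hand side, every local optimal solution has an integrable multiplier (Theorem \ref{main}). For $1\le p<n$, this is false in every H\"older class below $C^{n-p,1}$. The threshold applies to the \emph{cost} as well as to the constraints, although a $C^1$ cost suffices for the generic existence of multipliers in finite dimensions. The result also depends on optimality in an essential way. For almost every right-hand side, the pw-AKKT solutions are exactly the feasible solutions with a measurable multiplier. That multiplier is integrable for polynomial constraints (Theorem \ref{akkt}), but need not be for $C^\infty$ constraints. To our knowledge, generic integrability of multipliers for nonconvex pointwise equality constraints has not been established before. The case $p=0$ (Theorem \ref{ineq}) is simpler, and adapts Clarke's argument that problems with inequality constraints are calm for almost every right-hand side \cite{Clarke}.

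The main step is an inequality in finite dimensions (Theorem \ref{estimate}). We bound the integral of a multiplier over all right-hand sides by the integral of the number of connected components of the fibers of an auxiliary map. Bounds for the latter integral go back to Kronrod \cite{Kronrod}, Vitushkin \cite{Vitushkin}, Gulevich \cite{Gulevich} and Yomdin \cite{Yomdin}. We need such a bound at the borderline smoothness, so we include a proof, based on Yomdin's method of polynomial approximation. We make no claim of novelty for that lemma.

Our second aim concerns the algorithm of \cite{MMO}. Bounds on the multiplier estimates of augmented Lagrangian methods usually rest on a constraint qualification; see Kanzow and Kr\"uger \cite{KK} for a recent result in finite dimensions. We prove that, for almost every right-hand side and globally solved subproblems, the estimates are bounded in $L^1$ along a subsequence, and we obtain a nearly optimal rate for the infeasibility (Theorem \ref{alm}).

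Section \ref{prelim} fixes the setting. Section \ref{finite} proves the inequality in finite dimensions, and Section \ref{exist} derives the existence theorems. Section \ref{ALM} treats the algorithm. The examples in Section \ref{examples} show that the results are sharp, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

Let $q=p+m\ge1$. For $c=(a,b)\in\R^p\times\R^m$, consider
$$
\begin{array}{ll}
\mbox{minimize} & \displaystyle\int_0^T\phi(x(t),t)\,dt\\
\mbox{subject to} & h(x(t),t)=a,\quad g(x(t),t)\le b\quad\mbox{a.e. } t\in[0,T],\\
& x\in L^\infty([0,T];\R^n).
\end{array}
\eqno{(\mathrm{CTP}_c)}
$$
We write $F=(h,g)$, $\lambda=(u,v)\in\R^p\times\R^m$ and $L(x,\lambda,t)=\phi(x,t)+\lambda\cdot(F(x,t)-c)$. Parts (a) and (b) of the next definition are taken from \cite{MMO}.

\begin{definition}
Let $\bar x$ be feasible for $(\mathrm{CTP}_c)$.
\begin{itemize}
\item[(a)] It is a \emph{local optimal solution}, with radius $r>0$, if no feasible $x$ with $|x(t)-\bar x(t)|<r$ a.e.\ has a smaller cost.
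\item[(b)] It is a \emph{pw-AKKT solution} if there are essentially bounded $x^k$ and $\lambda^k=(u^k,v^k)$ such that $\nabla_xL(x^k(\cdot),\lambda^k(\cdot),\cdot)\rightharpoonup0$ in $L^1$ and, for almost every $t$ and all $j$,
$$
x^k(t)\to\bar x(t),\qquad v_j^k(t)\ge0,\qquad v_j^k(t)\big(b_j-g_j(x^k(t),t)\big)^+\to0 .
$$
\item[(c)] A \emph{multiplier} for $\bar x$ is a measurable $\lambda=(u,v)$ such that, for almost every $t$,
$$
\nabla_xL(\bar x(t),\lambda(t),t)=0,\qquad v(t)\ge0,\qquad v(t)\cdot\big(g(\bar x(t),t)-b\big)=0 .
$$
\end{itemize}
\end{definition}

Cubes are closed and parallel to the axes. The cube $sK$ has the same center as $K$ and $s$ times its side, and $|E|$ is the Lebesgue measure of $E$. We put $\CC^1=C^1$ and $\CC^\nu=C^{\nu-1,1}_{\mathrm{loc}}$ for integers $\nu\ge2$, so that $C^\nu\subset\CC^\nu$. We use the seminorms
$$
\|f\|_{\nu,K}=\max_{1\le|\alpha|\le\nu}\|\partial^\alpha f\|_{L^\infty(K)} .
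$$
The data are always assumed to be Lebesgue measurable in $t$. The hypotheses are as follows.
\begin{itemize}
\item[(H1$_\nu$)] $\phi(\cdot,t)\in\CC^\nu$, $\phi(0,\cdot)$ is integrable, and for each cube $K$ there is an integrable $\kappa_K$ with $\|\phi(\cdot,t)\|_{\nu,K}\le\kappa_K(t)$.
\item[(H2$_\nu$)] $F(\cdot,t)\in\CC^\nu$, and for each cube $K$ the quantity $|F(0,t)|+\|F(\cdot,t)\|_{\nu,K}$ is bounded in $t$.
\end{itemize}
Changing the data on a null set of times, we may assume that these properties hold for every $t$. The critical order is
$$
\nu_*=\max\{n-p+1,1\}.
$$

We use the measurable projection and selection theorems \cite[Ch.~III]{CV}: a subset of $\R^l\times\R^d$ that is measurable for the product of the Lebesgue and Borel $\sigma$-algebras has a Lebesgue measurable projection on $\R^l$, over which it admits a measurable selection.

\begin{lemma}\label{pointwise}
Assume (H1$_1$) and (H2$_1$), and let $\bar x$ be a local optimal solution with radius $r$. For almost every $t$, the point $\bar x(t)$ minimizes $\phi(\cdot,t)$ on
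$$
\{x:\ |x-\bar x(t)|<r,\ h(x,t)=a,\ g(x,t)\le b\}.
$$
\end{lemma}

\begin{proof}
The times at which this set contains a better point form a measurable set $E$, on which we can select such a point measurably. Replacing $\bar x$ by the selection on $E$ lowers the cost, unless $|E|=0$.
\end{proof}

We next introduce slack variables. For $z=(x,s)\in\R^{n+m}$, let
$$
\hat F(z,t)=\big(h(x,t),\,g_1(x,t)+s_1^2,\ldots,g_m(x,t)+s_m^2\big)\in\R^q .
$$
The dimensions of the domain and the target differ by $n-p$. A feasible $\bar x$ lifts to an essentially bounded $\bar z=(\bar x,\bar s)$ with $\bar s\ge0$ and $\hat F(\bar z(t),t)=c$. The matrix $D_z\hat F(\bar z(t),t)$ is onto exactly when the gradients of the $h_i$ and of the active $g_j$ are linearly independent at $\bar x(t)$. Regarding $\phi$ as a function of $z$, we see that every multiplier satisfies
\begin{equation}\label{lifted}
\nabla_z\phi(\bar z(t),t)+D_z\hat F(\bar z(t),t)^\top\lambda(t)=0 .
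\end{equation}
We call $c$ \emph{regular} if it is a regular value of $\hat F(\cdot,t)$ for almost every $t$.

\begin{lemma}\label{sard}
Under (H2$_{\nu_*}$), almost every $c$ is regular.
\end{lemma}

\begin{proof}
The critical values of a map $\R^d\to\R^q$ of class $\CC^{\max\{d-q+1,1\}}$ form a null set. This is Sard's theorem for $d\le q$, and the theorem of Bates \cite{Bates} for $d>q$. The pairs $(c,t)$ for which $c$ is a critical value of $\hat F(\cdot,t)$ form a measurable set, by projection, so Fubini's theorem applies.
\end{proof}

If $p>n$, then $(\mathrm{CTP}_c)$ is infeasible for regular $c$.

\section{An Integral Estimate for Lagrange Multipliers}\label{finite}

Throughout this section, $d\ge q\ge1$ and $\nu=d-q+1$. For $G:\R^d\to\R^q$, we write $J_G=\det(DG\,DG^\top)^{1/2}$. The letter $C$ denotes constants that may change from line to line.

We use standard facts about semialgebraic sets \cite{BCR,YC}. Say that a set has \emph{bounded complexity} if it is defined by a first-order formula of bounded length, in polynomials of bounded degree with arbitrary coefficients. Such a set has a bounded number of connected components. If its dimension is at most $q$ and it lies in a cube of side $\delta$, then its Hausdorff measure $\mathcal H^q$ is at most $C\delta^q$. The area formula, Lusin's theorem and Whitney's $C^1$ extension theorem are used in the forms given in \cite{EG}.

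The first lemma uses a selection argument familiar from the quantitative Sard theorem \cite{YC} and from the work of D'Acunto and Kurdyka \cite{DK}.

\begin{lemma}\label{poly}
Let $P:\R^d\to\R^q$ be a polynomial map, let $Q$ be a cube of side $\delta$, and put $\mu(\xi)=\min\{J_P(x):x\in Q,\ P(x)=\xi\}$. Then
$$
\int_{P(Q)}\frac{d\xi}{\mu(\xi)}\le C\delta^q ,
$$
where $C$ depends only on $d$, $q$ and a bound for the degree of $P$.
\end{lemma}

\begin{proof}
For each $\xi\in P(Q)$, take the lexicographically least point at which $\mu(\xi)$ is attained. These points form a set $Z$ of bounded complexity. Since $P:Z\to P(Q)$ is a semialgebraic bijection, $\dim Z\le q$. The tangential Jacobian of $P$ on $Z$ is at most $J_P$. For $\varepsilon>0$, the area formula therefore gives
$$
\int_{P(Q)}\frac{d\xi}{\mu(\xi)+\varepsilon}\le\int_Z\frac{J_P}{J_P+\varepsilon}\,d\mathcal H^q\le C\delta^q .
$$
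Let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{fibers}
Let $K\subset\R^d$ be a cube, and let $G:\R^d\to\R^q$ be of class $\CC^\nu$. Let $N(\xi)$ be the number of connected components of $G^{-1}(\xi)\cap3K$ that contain a point of $K$ at which $J_G>0$. Then $N$ is bounded above by a measurable function whose integral over $\R^q$ is at most
$$
C(d,q,K)\prod_{i=1}^q\|G_i\|_{\nu,3K}.
$$
\end{lemma}

\begin{proof}
If some $G_i$ is constant on $3K$, then $N=0$. Otherwise, by scaling, we may assume that $K=[0,1]^d$ and that $\|G_i\|_{\nu,3K}=1$ for all $i$. If $\nu=1$, then $N(\xi)\le\#(G^{-1}(\xi)\cap K)$, and the area formula gives the result. Let $\nu\ge2$.

For a dyadic cube $Q\subset K$ of side $\delta$, let $P$ be the Taylor polynomial of $G$ of degree $\nu-1$ at the center of $Q$. There is $C_0=C_0(d,q)\ge1$ such that, on $3Q$,
$$
|G-P|\le C_0\delta^\nu,\quad |J_G-J_P|\le C_0\delta^{\nu-1},\quad \|DP\|\le C_0,\quad \|DG\|^{q-1}\le C_0 .
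$$
Put $A=6C_0^2$, and define the compact set
$$
X_Q=\big\{\xi:\ |G(x)-\xi|\le2C_0\delta^\nu\text{ and }J_G(x)\le A\delta^{\nu-1}\text{ for some }x\in3Q\big\}.
$$

\noindent\textit{The size of $X_Q$.} Let $Y_0=P(\{x\in3Q:J_P(x)\le(A+C_0)\delta^{\nu-1}\})$. By Lemma \ref{poly}, $|Y_0|\le C\delta^{q+\nu-1}=C\delta^d$. Put $\eta=3C_0\delta^\nu$ and $Y_i=Y_{i-1}+[-\eta,\eta]e_i$ for $1\le i\le q$. Then $X_Q\subset Y_q$.

Each $Y_i$ has bounded complexity and lies in a cube of side $C\delta$. In particular, a line parallel to $e_i$ meets $Y_{i-1}$ in a bounded number of intervals. Hence $|Y_i|\le|Y_{i-1}|+C\eta\delta^{q-1}$, and
\begin{equation}\label{bad}
|X_Q|\le C|Q| .
\end{equation}

\noindent\textit{Values outside $X_Q$.} We claim that if $\xi\notin X_Q$, then at most $C$ components of $G^{-1}(\xi)\cap3K$ meet $Q$.

The set $Z=\{x\in Q:|P(x)-\xi|\le C_0\delta^\nu\}$ contains $G^{-1}(\xi)\cap Q$ and has at most $C$ components. Starting from a point of $Z$, solve
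$$
\dot x=-DG(x)^\top\big(DG(x)DG(x)^\top\big)^{-1}\big(G(x)-\xi\big).
$$
The vector field is locally Lipschitz where $J_G>0$. Along a solution we have $G(x(s))-\xi=e^{-s}(G(x(0))-\xi)$, which has norm at most $2C_0\delta^\nu e^{-s}$. As long as $x(s)\in3Q$, the assumption $\xi\notin X_Q$ gives $J_G(x(s))>A\delta^{\nu-1}$, and so
$$
|\dot x(s)|\le\frac{\|DG\|^{q-1}}{J_G}\,|G-\xi|\le\frac\delta3\,e^{-s}.
$$
The solutions therefore stay within $\delta/3$ of $Q$, exist for all $s\ge0$, and converge uniformly as $s\to\infty$. Their limits define a continuous map $Z\to G^{-1}(\xi)\cap3Q$ that fixes the points of $G^{-1}(\xi)\cap Q$. It sends each component of $Z$ into a single component of the fiber, which proves the claim.

\medskip
\noindent\textit{A packing estimate.} Let $\hat Q$ denote the dyadic parent of $Q$. Let $\mathcal T$ be the family of dyadic cubes $Q\subsetneq K$ whose side $\delta$ satisfies
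\begin{equation}\label{transition}
\max_QJ_G>A\delta^{\nu-1}\qquad\text{and}\qquad\min_{3\hat Q}J_G\le A(2\delta)^{\nu-1}.
\end{equation}
We claim that
\begin{equation}\label{packing}
\sum_{Q\in\mathcal T}|Q|\le C .
\end{equation}
Let $Q\in\mathcal T$. Markov's inequality for the polynomial $J_P^2$ gives $|\nabla J_P^2|\le C\delta^{-1}\max_QJ_P^2$ on $Q$. Hence, for some $\sigma=\sigma(d,q)\in(0,1)$, there is a cube $Q'\subset Q$ of side $\sigma\delta$ on which $J_P\ge\frac12\max_QJ_P$. On $Q'$,
$$
J_G\ge\Big(\frac{A-C_0}2-C_0\Big)\delta^{\nu-1}\ge\frac A4\delta^{\nu-1}.
$$
Suppose that $Q_1,Q_2\in\mathcal T$ have sides $\delta_2\le\sigma\delta_1/24$, and that $\frac12Q_1'$ meets $\frac12Q_2'$. The cube $3\hat Q_2$ has side $6\delta_2\le\sigma\delta_1/4$, so it lies in $Q_1'$. By \eqref{transition},
$$
\tfrac14\delta_1^{\nu-1}\le(2\delta_2)^{\nu-1}\le(\delta_1/12)^{\nu-1},
$$
which is false. Thus the cubes $\frac12Q'$ that contain a given point have comparable sides, and so their number is bounded. As they all lie in $K$, \eqref{packing} follows.

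\medskip
\noindent\textit{Counting the components.} Let $x\in K$, $G(x)=\xi$ and $J_G(x)>0$. Take a nested sequence of dyadic cubes containing $x$, one from each generation, starting with $K$. For the small cubes in this sequence, $X_Q$ is empty. Let $Q$ be the first cube with $\xi\notin X_Q$. Then either $Q=K$, or $\xi\in X_{\hat Q}$ and $Q\in\mathcal T$. By the second step,
$$
N\le C\Big(1_{G(K)}+\sum_{Q\in\mathcal T}1_{X_{\hat Q}}\Big).
$$
By \eqref{bad} and \eqref{packing}, the integral of the right-hand side is at most $C$.
\end{proof}

Now let $f:\R^d\to\R$ and $\Phi:\R^d\to\R^q$ be of class $\CC^\nu$, and let $K$ be a cube. With $\min\emptyset=+\infty$, define
\begin{gather*}
V(c)=\min\{f(y):y\in3K,\ \Phi(y)=c\},\\
S=\{x\in K:\ J_\Phi(x)>0,\ f(x)=V(\Phi(x))\}.
\end{gather*}
Each $x\in S$ has a unique Lagrange multiplier $\lambda(x)$, determined by $\nabla f(x)+D\Phi(x)^\top\lambda(x)=0$. It depends continuously on $x\in S$. With $\sup\emptyset=0$, put
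$$
\Lambda(c)=\sup\{|\lambda(x)|:x\in S,\ \Phi(x)=c\}.
$$
Since $V$ is lower semicontinuous, $S$ is a Borel set, and $\Lambda$ is measurable by projection.

\begin{theorem}\label{estimate}
With this notation,
$$
\int_{\R^q}\Lambda(c)\,dc\le C(d,q,K)\,\|f\|_{\nu,3K}\,\|\Phi\|_{\nu,3K}^{q-1}.
$$
\end{theorem}

\begin{proof}
By symmetry, it suffices to estimate the function $\Lambda_1$ obtained by replacing $|\lambda|$ with $|\lambda_1|$. We apply Lemma \ref{fibers} to the map in which the cost takes the place of the first constraint:
$$
G=(f,\Phi_2,\ldots,\Phi_q).
$$
The multiplier equation shows that $J_G=|\lambda_1|J_\Phi$ on $S$.

For $l\in\mathbb N$ and $c\in\Phi(S)$, select measurably a point $x(c)\in S$ with $\Phi(x(c))=c$ and $|\lambda_1(x(c))|\ge\min\{\Lambda_1(c)/2,l\}$. By Lusin's theorem and monotone convergence, it is enough to prove that
\begin{equation}\label{goal}
\int_E|\lambda_1(x(c))|\,dc\le C\prod_{i=1}^q\|G_i\|_{\nu,3K}
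\end{equation}
for every compact set $E\subset\Phi(S)$ to which the restriction of $x(\cdot)$ is continuous, with $C=C(d,q,K)$.

\medskip
\noindent\textit{Extension of the value function.} The matrix $D\Phi$ is onto on the compact set $x(E)$. By the inverse function theorem, if $c,c'\in E$ are close, there is $y\in3K$ with $\Phi(y)=c'$ and $|y-x(c)|\le C_E|c'-c|$. Expanding $f$ and $\Phi$ at $x(c)$, we obtain
$$
V(c')\le f(y)=V(c)-\lambda(x(c))\cdot(c'-c)+o(|c'-c|),
$$
uniformly on $E$. Exchanging $c$ and $c'$, and using the uniform continuity of $\lambda(x(\cdot))$, we obtain the reverse inequality, again up to a uniform $o(|c'-c|)$. By Whitney's theorem, there is $W\in C^1(\R^q)$ with
$$
W(c)=V(c),\qquad\nabla W(c)=-\lambda(x(c))\qquad(c\in E).
$$

\noindent\textit{Each component is used at most twice.} Let $E_0$ be the Borel set of those $c\in E$ for which $\partial_1W(c)\ne0$ and which are limits of points of $E$ from both sides along the line $c+\R e_1$. The second requirement removes only countably many points from each line. Hence the integral in \eqref{goal} equals $\int_{E_0}|\partial_1W|$.

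Put $\Psi(c)=(W(c),c_2,\ldots,c_q)$. Let $c\in E_0$ and $\xi=\Psi(c)$. Then $G(x(c))=\xi$ and $J_G(x(c))>0$, so the component $\Sigma$ of $G^{-1}(\xi)\cap3K$ that contains $x(c)$ is counted by $N(\xi)$. The set $\Phi_1(\Sigma)$ is an interval containing $c_1$. We claim that $c_1$ is one of its endpoints.

If it is not, then for every small $s$ there is $y\in\Sigma$ with $\Phi(y)=c+se_1$. Since $f=W(c)$ on $\Sigma$, it follows that $V(c+se_1)\le W(c)$. Thus $W(c+se_1)\le W(c)$ for arbitrarily small $s$ of both signs, namely those with $c+se_1\in E$. This forces $\partial_1W(c)=0$, a contradiction.

The coordinates $c_2,\ldots,c_q$ are determined by $\xi$, so $\#(E_0\cap\Psi^{-1}(\xi))\le2N(\xi)$. Since $\det D\Psi=\partial_1W$, the area formula gives
$$
\int_{E_0}|\partial_1W|\,dc=\int_{\R^q}\#\big(E_0\cap\Psi^{-1}(\xi)\big)\,d\xi .
$$
Lemma \ref{fibers} now yields \eqref{goal}.
\end{proof}

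\section{Karush-Kuhn-Tucker Conditions with Integrable Multipliers}\label{exist}

We return to $(\mathrm{CTP}_c)$. In each theorem of this section, one null set of right-hand sides serves for all solutions at once.

\begin{theorem}\label{main}
Assume (H1$_{\nu_*}$) and (H2$_{\nu_*}$). For almost every $c\in\R^q$, every local optimal solution of $(\mathrm{CTP}_c)$ has a unique multiplier, and this multiplier belongs to $L^1([0,T];\R^q)$.
\end{theorem}

\begin{proof}
We may assume that $p\le n$. Put $d=n+m$, so that $d-q+1=\nu_*$.

\medskip
\noindent\textit{The exceptional set.} For a dyadic cube $K\subset\R^d$, let $V_K(c,t)$ and $\Lambda_K(c,t)$ be the functions of Theorem \ref{estimate} for $f=\phi(\cdot,t)$ and $\Phi=\hat F(\cdot,t)$. The formula
$$
V_K(c,t)=\sup_{l\in\mathbb N}\ \min_{z\in3K}\big(\phi(z,t)+l\,|\hat F(z,t)-c|\big)
$$
shows that $V_K$ is jointly measurable. By projection, so is $\Lambda_K$. Theorem \ref{estimate} and the hypotheses bound $\int\Lambda_K(c,t)\,dc$ by an integrable function of $t$. There are countably many dyadic cubes. Hence, by Tonelli's theorem and Lemma \ref{sard}, almost every $c$ is regular and satisfies
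\begin{equation}\label{good}
\int_0^T\Lambda_K(c,t)\,dt<\infty\qquad\text{for every dyadic cube }K .
\end{equation}

\noindent\textit{The multiplier.} Fix such a $c$, and let $\bar x$ be a local optimal solution with radius $r$ and lift $\bar z$. For almost every $t$, Lemma \ref{pointwise} applies and the active gradients are linearly independent. The KKT theorem in finite dimensions then provides a unique $\lambda(t)$. Solving \eqref{lifted} for $\lambda(t)$ shows that it is measurable in $t$.

Cover the essential range of $\bar z$ by finitely many dyadic cubes $K_1,\ldots,K_l$ with $\operatorname{diam}(3K_i)<r$. For almost every $t$ with $\bar z(t)\in K_i$, Lemma \ref{pointwise} gives $\phi(\bar z(t),t)=V_{K_i}(c,t)$. Therefore
$$
|\lambda(t)|\le\sum_{i=1}^l\Lambda_{K_i}(c,t)\quad\text{a.e.},
$$
and \eqref{good} completes the proof.
\end{proof}

Without equality constraints, the monotonicity of the value function replaces Theorem \ref{estimate}, as in \cite{Clarke}. A scalar perturbation is then enough. Let $\one=(1,\ldots,1)\in\R^m$.

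\begin{theorem}\label{ineq}
Let $p=0$, and assume (H1$_1$) and (H2$_1$). There is a null set $\mathcal N\subset\R^m$, meeting every line parallel to $\one$ in a set of length zero, such that for $b\notin\mathcal N$ every local optimal solution of $(\mathrm{CTP}_b)$ has a multiplier in $L^1$.
\end{theorem}

\begin{proof}
For a dyadic cube $K\subset\R^n$, let $V_K(b,t)=\min\{\phi(y,t):y\in3K,\ g(y,t)\le b\}$. Put $\Delta_K=0$ where $V_K=+\infty$, and elsewhere put
$$
\Delta_K(b,t)=\limsup_{s\downarrow0}\frac{V_K(b,t)-V_K(b+s\one,t)}{s}.
$$
As before, $V_K$ is jointly measurable. By monotonicity, the upper limit may be computed along $s=1/l$, $l\in\mathbb N$, so $\Delta_K$ is jointly measurable too.

The function $s\mapsto V_K(b+s\one,t)$ is finite on a half-line, where it is nonincreasing and takes values in $\phi(3K,t)$. Hence
$$
\int_\R\Delta_K(b+s\one,t)\,ds\le\osc_{3K}\phi(\cdot,t),
$$
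and the right-hand side is integrable in $t$. Let $\mathcal N$ be the set of $b$ for which $\int_0^T\Delta_K(b,t)\,dt=\infty$ for some $K$. By Tonelli's theorem, $\mathcal N$ is negligible in the stated sense.

Let $b\notin\mathcal N$, and let $\bar x$ be a local optimal solution with radius $r$. Cover its essential range by finitely many dyadic cubes $K_i$ with $\operatorname{diam}(3K_i)<r$. Put
$$
\Delta(t)=1+\sum_i\Delta_{K_i}(b,t),\qquad\theta(y,t)=\max_j\,(g_j(y,t)-b_j)^+ .
$$
For almost every $t$ with $\bar x(t)\in K_i$, and for all $y$ near $\bar x(t)$, Lemma \ref{pointwise} gives
$$
\phi(y,t)\ge V_{K_i}\big(b+\theta(y,t)\one,t\big)\ge\phi(\bar x(t),t)-\Delta(t)\theta(y,t).
$$
Thus $\bar x(t)$ is an unconstrained local minimizer of $\phi(\cdot,t)+\Delta(t)\theta(\cdot,t)$. The max rule provides $v\ge0$, supported on the active indices, with $\nabla_xL(\bar x(t),v,t)=0$ and $\sum_jv_j\le\Delta(t)$. A measurable selection of such $v$ is an integrable multiplier.
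\end{proof}

The next theorem describes the asymptotic conditions themselves.

\begin{theorem}\label{akkt}
Assume (H1$_1$) and (H2$_{\nu_*}$).
\begin{itemize}
\item[(a)] For almost every $c$, a feasible solution of $(\mathrm{CTP}_c)$ is a pw-AKKT solution if and only if it has a multiplier.
\item[(b)] If the maps $F(\cdot,t)$ are polynomials of bounded degree, then for almost every $c$ the multiplier of every pw-AKKT solution belongs to $L^1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $\bar x$ has a multiplier $\lambda$, take $x^k=\bar x$ and $\lambda^k=\lambda1_{\{|\lambda|\le k\}}$. The gradient of the Lagrangian is then $\nabla_x\phi\,1_{\{|\lambda|>k\}}$, which tends to zero in $L^1$. The remaining requirements are immediate.

Conversely, let $c$ be regular, and let $(x^k,\lambda^k)$ be as in the definition of a pw-AKKT solution. Fix $I\subset\{1,\ldots,m\}$, and consider the times at which $I$ is the set of active indices of $\bar x(t)$. At almost all of them, $v_j^k(t)\to0$ for $j\notin I$. Let $M^k(t)$ be the matrix whose columns are the gradients at $x^k(t)$ of the $h_i$ and of the $g_j$, $j\in I$. Then
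$$
\nabla_xL(x^k,\lambda^k,\cdot)=M^k(u^k,v_I^k)+w^k,
$$
where $w^k\to w:=\nabla_x\phi(\bar x(\cdot),\cdot)$ and $M^k\to M$ almost everywhere, and $M$ has independent columns.

By Egorov's theorem, these times are covered, up to a null set, by countably many sets $E$ on which $w^k$, $M^k$ and the left inverses $(M^k)^\dagger$ converge uniformly to bounded limits. On each $E$,
$$
(u^k,v_I^k)\rightharpoonup-M^\dagger w=:(u,v_I)\quad\text{in }L^1(E).
$$
Passing to weak limits gives $v_I\ge0$ and $M(u,v_I)+w=0$. Setting $v_j=0$ for $j\notin I$, we obtain a multiplier.

(b) We may assume that $p\le n$. For a dyadic cube $K\subset\R^{n+m}$, let $\mu_K(c,t)$ be the minimum of $J_{\hat F(\cdot,t)}$ on $\{z\in K:\hat F(z,t)=c\}$, with $\min\emptyset=+\infty$. If $\bar z(t)\in K$, then \eqref{lifted} gives $|\lambda(t)|\le\kappa(t)/\mu_K(c,t)$, where $\kappa\ge1$ is an integrable function depending only on $K$ and the data. By Lemma \ref{poly}, this bound is integrable in $(c,t)$. We conclude by Tonelli's theorem and a finite covering, as in Theorem \ref{main}.
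\end{proof}

\section{The Augmented Lagrangian Method}\label{ALM}

We recall the features of \cite[Algorithm 1]{MMO} that we need. Let $\Pi$ be the projection of $\R^q$ onto $\R^p\times\R^m_+$. Fix $\rho_1>0$, $\gamma>1$ and $M\ge0$. At iteration $k$, the method has a penalty parameter $\rho_k$ and a safeguarded estimate $\tilde\lambda^k$ with $|\tilde\lambda^k(t)|\le M$. It computes $x^k\in L^\infty$ from the subproblem
$$
\text{minimize}\quad\int_0^T\Big[\phi(x(t),t)+\frac{\rho_k}2\Big|\Pi\Big(F(x(t),t)-c+\frac{\tilde\lambda^k(t)}{\rho_k}\Big)\Big|^2\Big]dt,
\eqno{(\mathrm P_k)}
$$
and sets
$$
\lambda^k(t)=\Pi\big(\tilde\lambda^k(t)+\rho_k(F(x^k(t),t)-c)\big).
$$
The next penalty parameter is $\rho_k$ if a measure of infeasibility and complementarity in $L^\infty$ has decreased by a fixed factor, and $\gamma\rho_k$ otherwise. If $\{\rho_k\}$ is bounded, the infeasibility tends to zero uniformly and $\{\lambda^k\}$ is bounded in $L^\infty$. We treat the other case.

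\begin{theorem}\label{alm}
Let $\nu=n+1$ if $p\ge1$, and $\nu=1$ if $p=0$. Assume (H1$_\nu$), with constant functions $\kappa_K$, and (H2$_\nu$). Then almost every $c$ has the following property. Suppose that $(\mathrm{CTP}_c)$ is feasible, that each $x^k$ is a global optimal solution of $(\mathrm P_k)$, that $\{x^k\}$ is bounded in $L^\infty$, and that $\rho_k\to\infty$. Then $\liminf_k\|\lambda^k\|_{L^1}<\infty$ and, for every $\varepsilon>0$,
$$
\|\lambda^k\|_{L^1}=O\big(\log^{1+\varepsilon}\rho_k\big),\qquad
\big\|\Pi\big(F(x^k(\cdot),\cdot)-c\big)\big\|_{L^1}=O\Big(\frac{\log^{1+\varepsilon}\rho_k}{\rho_k}\Big).
$$
\end{theorem}

\begin{proof}
Fix $R\in\mathbb N$ and let $K=[-R,R]^n$. It suffices to treat $|c|\le R$, assuming that the $x^k$ and some feasible solution take their values in $K$. Subtracting a function of $t$, we may assume that $\min_K\phi(\cdot,t)=0$. For $\rho\ge\rho_1$, define the locally Lipschitz function
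$$
U(y)=U_{\rho,t}(y)=\min_{x\in K}\Big[\phi(x,t)+\frac\rho2\big|\Pi(F(x,t)-y)\big|^2\Big]\ge0 .
$$
Choose a constant $\ell$ larger than $R+(M+1)/\rho_1$ and than $\sup_t\max_K\phi(\cdot,t)+(M+1)^2/(2\rho_1)$. Let
$$
Y=Y_{\rho,t}=\{y:\ |y|\le\ell,\ U(y)\le\ell\}.
$$
Testing the minimum with the feasible solution shows that, for almost every $t$, the set $Y$ contains the ball $B(c,(M+1)/\rho)$.

\medskip
\noindent\textit{The variation of $U$.} We claim that, uniformly in $t$ and $\rho\ge\rho_1$,
\begin{equation}\label{TV}
\int_Y|\nabla U(y)|\,dy\le C .
\end{equation}
If $p=0$, this holds because $\min\{U,\ell\}$ takes values in $[0,\ell]$ and is monotone in each variable.

Let $p\ge1$. For $(\theta,w)\in\R^n\times\R^q$, put $x(\theta)=R(\sin\theta_1,\ldots,\sin\theta_n)$. Define $\alpha_i=w_i$ and $\beta_i=0$ for $i\le p$. For $i>p$, define $\alpha_i=(w_i^+)^{n+2}$ and $\beta_i=(w_i^-)^{n+2}$, where $w_i^\pm=\max\{\pm w_i,0\}$. Let
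\begin{align*}
f(\theta,w)&=\phi(x(\theta),t)+\tfrac12|\alpha(w)|^2,\\
\Phi(\theta,w)&=F(x(\theta),t)-\rho^{-1/2}\alpha(w)+\beta(w).
\end{align*}
These maps are of class $\CC^{n+1}$, and their seminorms on any cube are bounded uniformly in $t$ and $\rho$.

Given $\theta$ and $y$, the equation $\Phi(\theta,w)=y$ has a unique solution $w$. It satisfies
$$
\alpha(w)=\sqrt\rho\;\Pi(F(x(\theta),t)-y),\qquad|\beta(w)|\le|F(x(\theta),t)-y| .
$$
Hence $U(y)=\min\{f:\Phi=y\}$. For $y\in Y$, this minimum is attained at a point with $\theta\in[-\pi,\pi]^n$, $|\alpha|^2\le2\ell$ and $|\beta|\le C$. Such points lie in a fixed cube.

Almost every $y\in Y$ is a regular value of $\Phi$, by \cite{Bates}, and a point of differentiability of $U$. Since $f\ge U\circ\Phi$, with equality at the minimizer, we have $\nabla f=D\Phi^\top\nabla U(y)$ there. Thus $-\nabla U(y)$ is its Lagrange multiplier. Theorem \ref{estimate}, with $d=n+q$, gives \eqref{TV}.

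\medskip
\noindent\textit{A bound independent of the safeguarded estimate.} Let $\rho=\rho_k$, $\lambda=\lambda^k(t)$ and $y_0=c-\tilde\lambda^k(t)/\rho$. By the argument of Lemma \ref{pointwise}, for almost every $t$ the point $x^k(t)$ attains the minimum that defines $U(y_0)$.

The function $\psi(y)=U(y)-\frac\rho2|y-y_0|^2$ is a minimum of concave $C^1$ functions. The one given by $x^k(t)$ has gradient $-\lambda$ at $y_0$, so $-\lambda$ is a supergradient of the concave function $\psi$ at $y_0$. Consequently,
$$
-\nabla\psi(y)\cdot(y-y_0)\ge\lambda\cdot(y-y_0)\quad\text{for almost every }y .
$$
Suppose that $\lambda\ne0$. Consider the points $y\in B(y_0,1/\rho)$ for which $y-y_0$ makes an angle of at most $\pi/3$ with $\lambda$. At almost all of them $|\nabla\psi(y)|\ge|\lambda|/2$, and hence $|\nabla U(y)|\ge|\lambda|/2-1$. They form a subset of $B(c,(M+1)/\rho)$ whose measure is a fixed multiple of $\rho^{-q}$. Therefore
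\begin{equation}\label{majorant}
|\lambda^k(t)|\le2+C\rho^q\int_{B(c,(M+1)/\rho)\cap Y_{\rho,t}}|\nabla U_{\rho,t}(y)|\,dy .
\end{equation}

\noindent\textit{Summation over the penalty levels.} For every $|c|\le R$, let $\Gamma_j(c)$ be the integral over $[0,T]$ of the right-hand side of \eqref{majorant}, with $\rho=\gamma^{j-1}\rho_1$. This function does not depend on the run of the algorithm. By \eqref{TV} and Tonelli's theorem, $\int_{|c|\le R}\Gamma_j(c)\,dc\le C$ for all $j\ge1$. Hence, for almost every $c$,
$$
\liminf_j\Gamma_j(c)<\infty\qquad\text{and}\qquad\sum_{j\ge1}\frac{\Gamma_j(c)}{j\log^2(j+1)}<\infty,
$$
the first by Fatou's lemma. Since $\{\rho_k\}$ visits every level $\gamma^{j-1}\rho_1$, both assertions about $\lambda^k$ follow. Finally, $\Pi$ is nonexpansive and positively homogeneous, so
$$
\rho_k\big|\Pi(F(x^k(t),t)-c)\big|\le|\lambda^k(t)|+M .\qedhere
$$
\end{proof}

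\section{Examples}\label{examples}

In each example, the stated behavior occurs on an open set of right-hand sides.

\begin{example}[No integrability better than $L^1$]\label{ex1}
Let $\Theta:[0,\infty)\to[0,\infty)$ be increasing, with $\Theta(s)/s\to\infty$ as $s\to\infty$. Choose an increasing $C^\infty$ bijection $f:\R\to\R$ with $f(0)=0$ and $f'>0$ away from $0$. We take $f'$ so small near the origin that $f'(x)\Theta(1/f'(x))\ge1/|x|$ for $0<|x|<1$.

Minimize $-\int_0^1x(t)\,dt$ subject to $f(x(t))-t\le b$, or to the corresponding equality. The optimal solution is $\bar x(t)=f^{-1}(t+b)$, and its only multiplier is $\lambda=1/f'(\bar x)$. For every $b\in(-1,0)$,
$$
\int_0^1\Theta(\lambda(t))\,dt=\int_{f^{-1}(b)}^{f^{-1}(1+b)}\Theta\big(1/f'(x)\big)f'(x)\,dx=\infty .
$$
\end{example}

\begin{example}[The smoothness threshold]\label{ex2}
Let $1\le p<n$. We construct a problem with $C^\infty$ constraints, and a cost that is of class $C^{n-p,\alpha}$ for all $\alpha<1$, in which a global optimal solution has no integrable multiplier.

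Put $d=n-p+1\ge2$. We can use $p-1$ linear constraints to fix the last $p-1$ variables, so it suffices to treat $d$ variables and one constraint. Let
$$
r_j=\varepsilon_0\big(j\log^2(j+1)\big)^{-1/d},\qquad j\ge1 .
$$
Then $\sum r_j=\infty$, while $\sum(8r_j)^d<1$ for small $\varepsilon_0$. Dyadic cubes with sides in $[4r_j,8r_j)$ can therefore be placed successively in $[0,1]^d$ without overlapping. Let $z_j$ be their centers, and put $w^j=(x-z_j)/r_j$.

Take $\chi\in C_c^\infty(B(0,1))$ with $\chi=1$ on $B(0,1/2)$. Take a $C^\infty$ surjection $H_0:\R\to\R$ that vanishes on $[0,1]$ and has a positive derivative elsewhere. Define
$$
H(x)=H_0(x_1)+\sum_j8^{-j}\chi(w^j)(2+w_1^j),\qquad h(x,t)=H(x)-t,\qquad T=1 .
$$
The function $H$ is $C^\infty$, because $\sum8^{-j}r_j^{-l}<\infty$ for every $l$. It maps $B(z_j,r_j/2)$ onto the interval $I_j=8^{-j}(\frac32,\frac52)$. These intervals are disjoint and lie in $(0,\frac12)$.

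Let $a\in(-\frac12,0)$ and write $s=t+a$. The constraint reads $H(x)=s$, and $s$ runs through all the $I_j$. A bounded feasible solution is
$$
\bar x(t)=
\begin{cases}
z_j+r_j(8^js-2)e_1, & s\in I_j,\\
H_0^{-1}(s)e_1, & s\notin\{0\}\cup\bigcup_jI_j .
\end{cases}
$$

Let $\psi$ be a radial $C^\infty$ function with $\psi(0)=1$, which decreases strictly with the radius on $[0,\frac12]$ and vanishes outside $B(0,\frac12)$. Take
$$
\phi(x)=-\sum_jj^{-1}\psi(w^j).
$$
The supports are disjoint, and $j^{-1}r_j^{-(d-1+\alpha)}\to0$ for every $\alpha<1$. Hence $\phi\in C^{d-1,\alpha}$ for every $\alpha<1$.

If $s\in I_j$, the level set $\{H=s\}$ meets $\{\phi<0\}$ only in a hyperplane section of $B(z_j,r_j/2)$, and $\bar x(t)$ is the point of that section nearest to $z_j$. For all other $s$, $\phi$ vanishes on the level set. Thus $\bar x$ is a global optimal solution. For $s\in I_j$, any multiplier must equal $u=8^jj^{-1}\partial_1\psi((8^js-2)e_1)$. Therefore
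$$
\int_0^1|u(t)|\,dt\ge\sum_j\frac1j\int_{-1/2}^{1/2}|\partial_1\psi(\tau e_1)|\,d\tau=\sum_j\frac2j=\infty .
$$

For $p\ge2$, the lack of smoothness can instead be placed in a constraint. Start from the example for $(n-1,p-1)$, add a variable $x_0$ and the constraint $\phi(x)-x_0=a_0$, and take the linear cost $x_0$.
\end{example}

\begin{example}[Optimality cannot be replaced by pw-AKKT]\label{ex3}
Keep $h$, $a$ and $\bar x$ from Example \ref{ex2}, and take $\phi(x)=x_1$. All the data are now $C^\infty$. Near $\bar x(t)$, the function $H$ depends only on $x_1$ and has a positive derivative. Hence $\bar x(t)$ is a local minimizer of the problem at time $t$, for almost every $t$, and $\bar x$ has a unique multiplier. The truncation in the proof of Theorem \ref{akkt} shows that $\bar x$ is a pw-AKKT solution.

For $s\in I_j$ we have $u=-8^jr_j$, so $\int_0^1|u|\,dt\ge\sum r_j=\infty$. Thus Theorem \ref{akkt}(b) fails for $C^\infty$ constraints. In particular, Theorem \ref{main} cannot be deduced from estimates on the constraint gradients alone.
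\end{example}

\begin{example}[The rate of the method]\label{ex4}
Let $n=p=1$, $m=0$, $T=4$ and $\phi(x)=x$. Let $h(x,t)=H(x)-t$ with $H(x)=x^3-3x$, and let $a\in(-1,1)$. Note that $H(-1)=2$, and that $H(x)>2$ only if $x>2$. With $s=t+a$, the integrand of $(\mathrm P_k)$ is, up to a term independent of $x$,
$$
x+\tilde\lambda^k(t)(H(x)-s)+\frac{\rho_k}2(H(x)-s)^2 .
$$
This function is uniformly coercive, so global solutions $x^k$ are bounded in $L^\infty$. Consider an infinite run with such solutions.

Let $0<\eta\le1$ satisfy $M\eta+\rho_k\eta^2/2\le1$, and let $2<s<2+\eta$. The integrand is then nonpositive at $x=-1$. If $H(x^k(t))>2$, its value at $x^k(t)$ exceeds
$$
2-\min\big\{M|H(x^k(t))-s|,\ M^2/(2\rho_k)\big\}.
$$
This is positive for large $k$, because either the infeasibility tends to zero uniformly or $\rho_k\to\infty$. Hence, for large $k$,
$$
H(x^k(t))-s\le-(s-2)\qquad\text{for almost every }s\in(2,2+\eta).
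$$
If $\{\rho_k\}$ were bounded, $\eta$ could be kept fixed, and the infeasibility would not tend to zero. So $\rho_k\to\infty$, and for large $k$ we may take $\eta=\rho_k^{-1/2}$.

It follows that the infeasibility in $L^1$ is at least $1/(2\rho_k)$. Moreover, $|\lambda^k|$ has integral at least $\frac12-M\rho_k^{-1/2}$ on an interval of length $\rho_k^{-1/2}$. Thus no subsequence of $\{\lambda^k\}$ converges weakly in $L^1$.
\end{example}

\section{Conclusion}\label{concl}

For almost every constant right-hand side, the local optimal solutions of a sufficiently smooth continuous-time program satisfy the exact KKT conditions with integrable multipliers. The space $L^1$ cannot be improved, and for $1\le p<n$ the class $C^{n-p,1}$ cannot be lowered on the H\"older scale. Integrability is a generic necessary condition that the pw-AKKT conditions do not imply.

The result for the augmented Lagrangian method is less complete. We do not know whether the logarithmic factor in Theorem \ref{alm} is necessary, or whether the order of smoothness $n+1$ can be lowered to $n-p+1$. Its proof also uses global solutions of the subproblems, and does not cover iterates that are only stationary.

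\end{document}
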